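# Stochastic Approximation of the Bias in a Threshold Policy: A Short Proof via Level Crossings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma and Makowski showed that the bias of a threshold admission policy for a discrete $M|M|1$ queue can be learned on-line by a projected Stochastic Approximation. In their setting the threshold is known, the step sizes are decreasing, non-summable and square-summable, and the monitored cost is monotone, with a long-run average that increases strictly with the bias and attains the target value. This paper gives a short, self-contained proof of their results: the estimates converge almost surely, and for uniformly integrable costs the adaptive and threshold policies have the same long-run average. Both results follow from the fact that upward and downward crossings of a level alternate. No Poisson equation, limiting ODE or Lyapunov function is used, and the additional moment conditions of the original theorems are not needed.

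## 1. Introduction

Consider a single-server queue in slotted time, with Bernoulli arrivals and geometric service times. A threshold policy $(L,\eta)$ lets an arrival in when fewer than $L$ customers are present and turns it away when more than $L$ are present. At exactly $L$ customers it tosses a coin with bias $\eta$. The bias is chosen to bring the long-run average of a cost $r$ to a prescribed value $V$, so it depends on arrival and service rates that the controller may not know.

For known $L$, Ma and Makowski [6] proposed to adjust the bias after every slot, in proportion to the gap between $V$ and the current cost. Their main results (Theorems 3.1 and 3.2 of [6]) state that the estimates converge to $\eta$ and that the resulting policy incurs the same average costs as $(L,\eta)$, under conditions recalled in Section 3.

Their proof follows Métivier and Priouret [10]. It solves a Poisson equation for each value of the bias, establishes growth and Lipschitz bounds on the solutions, and splits the noise into three series that are estimated separately. It then passes to a limiting ODE as in Kushner and Clark [4]. The costs require a second argument, adapted from Mandl [9].

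The same method was carried over to general finite chains in [8], and its Lipschitz estimates are revisited in [1]. Recent work replaces the ODE by a Lyapunov function corrected with a Poisson solution [5]. Kulkarni and Horn [3] replace it by an elementary deterministic argument, but take as a hypothesis the noise condition whose verification fills Section 8 of [6]. Sample path arguments were given in [7] for a different policy, which switches between two fixed rules.

The proof below changes what is called noise. In [6] the cost of each slot is compared with the stationary cost of the current bias. Here the comparison term is charged only to the slots in which the queue holds exactly $L$ customers, which are the only slots in which the bias acts. This has two effects:

- The noise becomes a combination, with coefficients that do not vary in time, of the expected net crossings of the levels. One application of martingale convergence controls it, and no bound on the motion of the estimates is required.
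- The drift becomes exactly linear in the estimation error, and a few lines of real analysis finish the proof.

The same estimate also gives the convergence of the costs.

The ingredients have their own history. Balancing level crossings is a standard device of sample path analysis [2], as is the martingale comparison of a count with its conditional mean [12]. Multiplying the drift by a mean cycle length is familiar in regenerative Stochastic Approximation; see for instance [11]. The closing last-exit argument is of a classical deterministic type, for which see [3]. That the passage to $L$ does not depend on the bias was noted in [6, Lemma 8.1], where it yields a Lipschitz bound. The contribution here is the weighted crossing estimate for a varying bias (Theorem 4.2) and the short proofs that it permits.

Sections 2 and 3 give the model and the results. Section 4 states the crossing estimate, which is applied to the costs in Section 5 and to the estimates in Section 6, and is proved in Section 7. Section 8 contains complements that the main proofs do not use.

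As for notation, $\mathbb N=\{0,1,\dots\}$, $1[E]$ is the indicator of $E$, $\mathbf 1$ is the constant function one, and $[z]_0^1:=0\vee(z\wedge1)$. Only four textbook facts are used (see [13, Chapters 12–13] for the last three):

- If $b_n\downarrow0$ and $\{z_n\}$ has bounded partial sums, then $\sum b_nz_n$ converges (Dirichlet's test).
- If $\sum z_n/(n+1)$ converges, then the Cesàro means of $\{z_n\}$ tend to zero (Kronecker's lemma).
- A martingale bounded in $L^2$ converges almost surely.
- A uniformly integrable sequence that converges almost surely converges in $L^1$.

## 2. Model

Fix $\lambda$ and $\mu$ in $(0,1)$. The initial queue size $X(0)=\Xi$ is an $\mathbb N$-valued random variable whose law does not depend on the policy, and

$$X(n+1)=X(n)+U(n)A(n)-1[X(n)\ne0]\,B(n),\qquad n=0,1,\dots \tag{2.1}$$

The $\{0,1\}$-valued variables $U(n)$, $A(n)$ and $B(n)$ record the admission decision, the arrival and the service completion in slot $n$. Let $\mathcal F_n$ be generated by $\Xi$ and by these variables in the slots before $n$.

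A policy $\pi$ is a sequence of $\mathcal F_n$-measurable admission probabilities $\pi_n$. Under the associated measure $P^\pi$, and given $\mathcal F_n$, the variables $U(n),A(n),B(n)$ are independent Bernoulli variables with parameters $\pi_n,\lambda,\mu$. For $c:\mathbb N\to\mathbb R$, put

$$S_n(c):=\frac1{n+1}\sum_{t=0}^n c(X(t)),\qquad J^c(\pi):=\liminf_{n\to\infty}E^\pi S_n(c), \tag{2.2}$$

the latter whenever the expectations are defined.

The threshold $L\in\mathbb N$ is fixed throughout. For $q\in[0,1]$, the threshold policy $f^q$ admits in state $x$ with probability

$$f^q(x):=1[x<L]+q\,1[x=L].$$

A policy has *variable bias* $\{q(n)\}$ if $\pi_n=f^{q(n)}(X(n))$, where $q(n)$ is $\mathcal F_n$-measurable with values in $[0,1]$. Constant sequences are allowed. Since such a policy admits nobody above $L$,

$$X(n)\le \Xi\vee(L+1)\quad\text{for all }n,\qquad P^\pi\text{-a.s.} \tag{2.3}$$

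## 3. Problem statement and main results

The policy to be implemented is $g:=f^\eta$, with $\eta\in[0,1]$. A real number $V$ and a mapping $r:\mathbb N\to\mathbb R$ are given such that

**(A1):** *$r$ is non-decreasing;*

**(A2):** *$q\mapsto J^r(f^q)$ is strictly increasing on $[0,1]$, and $J^r(g)=V$.*

The adaptive policy $\alpha$ has the variable bias $\{\eta(n)\}$, where $\eta(0)\in[0,1]$ is arbitrary and

$$\eta(n+1)=\Big[\eta(n)+a_n\big(V-r(X(n+1))\big)\Big]_0^1,\qquad n=0,1,\dots \tag{3.1}$$

The deterministic step sizes satisfy

$$0<a_n\downarrow0,\qquad \sum_n a_n=\infty,\qquad \sum_n a_n^2<\infty. \tag{3.2}$$

**Theorem 3.1** *Under* (A1), (A2) *and* (3.2), *$\eta(n)\to\eta$ almost surely under $P^\alpha$.*

**Theorem 3.2** *Assume* (A1), (A2) *and* (3.2). *Let $c:\mathbb N\to\mathbb R$ be such that $\{c(X(n))\}$ is uniformly integrable under both $P^\alpha$ and $P^g$. Then $S_n(c)\to J^c(g)$, both $P^\alpha$-almost surely and in $L^1(P^\alpha)$, and*

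$$J^c(\alpha)=\lim_{n\to\infty}E^\alpha S_n(c)=J^c(g).$$

*In particular, $J^r(\alpha)=J^r(g)=V$.*

These statements contain the theorems with the same numbers in [6], including the cases $L=0$ and $\eta\in\{0,1\}$. That paper assumes in addition that $r\ge0$, that the mapping in (A2) is continuous, and that $E[\Xi+\Xi r(\Xi)+r^2(\Xi)]<\infty$.

## 4. Properties of threshold policies

Put $\mu(x):=\mu\,1[x\neq0]$. When the bias is $q$, the queue moves from $x$ to $x+1$ and to $x-1$ with respective probabilities

$$u_q(x):=\lambda f^q(x)\big(1-\mu(x)\big),\qquad d_q(x):=\mu(x)\big(1-\lambda f^q(x)\big), \tag{4.1}$$

and otherwise stays at $x$. These probabilities depend on $q$ only at $x=L$. Moreover $u_q(x)>0$ for $x<L$, while $u_q(x)=0$ and $d_q(x)=\mu$ for $x>L$.

**Lemma 4.1** *For each $q\in[0,1]$, the equations*

$$w_q(L)=1,\qquad u_q(x)\,w_q(x)=d_q(x+1)\,w_q(x+1),\quad x\in\mathbb N, \tag{4.2}$$

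*have a unique solution. It is non-negative and vanishes for $x>L+1$, and each $w_q(x)$ is affine in $q$.*

**Proof:** Solve (4.2) outward from $L$. Going up gives $w_q(L+1)=q\,u_1(L)/\mu$, followed by zeros. Going down, the only coefficient that involves $q$ is $d_q(L)=(1-\lambda q)\,d_0(L)$, so $w_q(x)=(1-\lambda q)\,w_0(x)\geq 0$ for $x<L$. □

For $c:\mathbb N\to\mathbb R$, define

$$W_q(c):=\sum_{x=0}^{L+1}w_q(x)c(x),\qquad m_q(c):=\frac{W_q(c)}{W_q(\mathbf 1)},\qquad I(n):=1[X(n)=L].$$

Thus $W_q(c)$ is linear in $c$ and affine in $q$, and $W_q(\mathbf 1)\ge1$. Everything rests on the next result, whose proof is given in Section 7.

**Theorem 4.2** *Let $\pi$ have variable bias $\{q(n)\}$, and let the constants $b_n\downarrow0$ satisfy $\sum b_n^2<\infty$. For every $c:\mathbb N\to\mathbb R$, the series*

$$\sum_n b_n\Big(c(X(n))-W_{q(n)}(c)\,I(n)\Big) \tag{4.3}$$

*converges $P^\pi$-almost surely.*

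The sequence $\{q(n)\}$ is not required to converge, or even to vary slowly.

## 5. Convergence of the costs

**Theorem 5.1** *Let $\pi$ have variable bias $\{q(n)\}$, with $q(n)$ converging $P^\pi$-a.s. to a constant $q$. For every $c:\mathbb N\to\mathbb R$, $S_n(c)\to m_q(c)$ $P^\pi$-a.s. If $\{c(X(n))\}$ is uniformly integrable under $P^\pi$, the convergence also holds in $L^1(P^\pi)$, and $J^c(\pi)=m_q(c)$.*

**Proof:** Subtracting the constant $m_q(c)$ from $c$, assume $W_q(c)=0$. Theorem 4.2 with $b_n=1/(n+1)$ and Kronecker's lemma give

$$S_n(c)-\frac1{n+1}\sum_{t=0}^nW_{q(t)}(c)\,I(t)\to0\qquad P^\pi\text{-a.s.}$$

Since $W_{q(t)}(c)\to W_q(c)=0$, it follows that $S_n(c)\to0$. The last assertion holds because averages of a uniformly integrable sequence are uniformly integrable. □

**Lemma 5.2** *Under* (A1)–(A2), *the sequence $\{r(X(n))\}$ is uniformly integrable under every policy with variable bias, and $J^r(f^q)=m_q(r)$ for all $q\in[0,1]$.*

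**Proof:** The mapping $r$ is bounded below, and $r(\Xi)$ is the first term of the sum in (2.2). Hence $J^r(g)=V<\infty$ forces $r(\Xi)$ to be integrable. By (2.3), $r(0)\le r(X(n))\le r(\Xi)\vee r(L+1)$, which gives uniform integrability. Now apply Theorem 5.1 with $q(n)\equiv q$. □

**A proof of Theorem 3.2**

Theorem 5.1 applies to $g$, and by Theorem 3.1 it also applies to $\alpha$. In both cases the limit is $m_\eta(c)$, which proves the claims about $c$. Lemma 5.2 allows the choice $c=r$. □

## 6. Convergence of the estimates

**A proof of Theorem 3.1**

By Lemma 5.2,

$$W_q(V-r)=W_q(\mathbf 1)\big(V-J^r(f^q)\big).$$

The left side is affine in $q$. By (A2), the right side vanishes at $q=\eta$ and otherwise has the sign of $\eta-q$. Hence there is a constant $\kappa>0$ such that

$$W_q(V-r)=-\kappa\,(q-\eta),\qquad 0\le q\le1. \tag{6.1}$$

Put $y(n):=\eta(n)-\eta$, and for $n\ge1$,

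$$\gamma(n):=\kappa\,a_{n-1}I(n),\qquad e(n):=a_{n-1}\big(V-r(X(n))\big)+\gamma(n)y(n).$$

The recursion (3.1) then reads

$$\eta(n)=\Big[\eta(n-1)-\gamma(n)y(n)+e(n)\Big]_0^1. \tag{6.2}$$

Apply Theorem 4.2 to $\alpha$, with $b_0=a_0$ and $b_n=a_{n-1}$ for $n\geq1$. For $c=V-r$, (6.1) shows that the $n$th term of (4.3) is $e(n)$. For $c=\mathbf 1$, the series $\sum a_{n-1}\big(1-W_{\eta(n)}(\mathbf 1)I(n)\big)$ converges, although $\sum a_n=\infty$. Since $W_q(\mathbf 1)$ is bounded on $[0,1]$, this forces $\sum a_{n-1}I(n)=\infty$. Therefore, $P^\alpha$-almost surely,

$$\sum_n e(n)\ \text{ converges}\qquad\text{and}\qquad\sum_n\gamma(n)=\infty. \tag{6.3}$$

Fix a sample path on which (6.3) holds, and fix $\epsilon>0$. If $y(n)>\epsilon$, then $\eta(n)>0$, so the projection in (6.2) has not increased its argument. Thus

$$y(n)>\epsilon\quad\Longrightarrow\quad y(n)\le y(n-1)-\epsilon\gamma(n)+e(n). \tag{6.4}$$

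If $y(n)>\epsilon$ held for all large $n$, summing (6.4) would give $y(n)\to-\infty$, which is impossible. Hence $k(n):=\max\{k\le n: y(k)\le\epsilon\}$ is defined for large $n$ and tends to infinity. Summing (6.4) over the indices in $(k(n),n]$ gives

$$y(n)\le\epsilon+\sum_{k(n)<t\le n}e(t),$$

and the last sum tends to zero by the Cauchy criterion. So $\limsup y(n)\le\epsilon$.

If $y(n)<-\epsilon$, then $\eta(n)<1$, and the projection has not decreased its argument. Thus (6.4) also holds with $(-y,-e)$ in place of $(y,e)$, and the same argument gives $\liminf y(n)\ge-\epsilon$. As $\epsilon$ is arbitrary, $y(n)\to0$. □

## 7. A proof of Theorem 4.2

Call a sequence $\{Z(n)\}$ *negligible* if $\sum b_nZ(n)$ converges $P^\pi$-almost surely. Negligible sequences form a vector space.

Fix $x\in\mathbb N$, and put

$$Y(n):=1[X(n)>x],\qquad C_x(n):=E^\pi\big[Y(n+1)-Y(n)\,\big|\,\mathcal F_n\big].$$

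The increments $Y(n+1)-Y(n)$ have partial sums in $[-1,1]$, so they are negligible by Dirichlet's test. They differ from $C_x(n)$ by martingale differences bounded by one. These are negligible too, because their weighted partial sums form a martingale with second moments at most $\sum b_n^2$. Hence $C_x$ is negligible.

The queue moves by at most one unit per slot, so

$$C_x(n)=u_{q(n)}(x)\,1[X(n)=x]-d_{q(n)}(x+1)\,1[X(n)=x+1]. \tag{7.1}$$

Define

$$D_x(n):=1[X(n)=x]-w_{q(n)}(x)\,I(n). \tag{7.2}$$

By the balance equation (4.2), the right side of (7.1) equals $u_{q(n)}(x)D_x(n)-d_{q(n)}(x+1)D_{x+1}(n)$. These coefficients depend on the bias only at the state $L$, and $D_L\equiv0$. The bias can therefore be set to zero in them:

$$C_x(n)=u_0(x)\,D_x(n)-d_0(x+1)\,D_{x+1}(n). \tag{7.3}$$

Now start from $D_L\equiv0$ and use (7.3). For $x<L$ the constant $u_0(x)$ is positive, so $D_x$ is negligible if $D_{x+1}$ is. For $x\ge L$ the constant $d_0(x+1)$ is positive, so $D_{x+1}$ is negligible if $D_x$ is. By induction in both directions, every $D_x$ is negligible.

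Outside a single null set, all the series $\sum_n b_nD_x(n)$ converge and (2.3) holds. There,

$$c(X(n))-W_{q(n)}(c)\,I(n)=\sum_{x=0}^{\Xi\vee(L+1)}c(x)\,D_x(n)\qquad\text{for all }n.$$

On each such path, (4.3) is thus a finite linear combination of convergent series. □

## 8. Some remarks

**More general policies.** Ma and Makowski derive their Theorem 3.2 from a result on policies that need not be of threshold form [6, Theorem 6.1]. That result also follows from Section 7.

**Theorem 8.1** *Let $\pi$ be any policy such that $\Delta(n):=|\pi_n-g(X(n))|\to0$ in probability under $P^\pi$. Suppose that $\{X(n)\}$ is uniformly integrable under $P^\pi$, and that $\{c(X(n))\}$ is uniformly integrable under $P^\pi$ and $P^g$. Then $S_n(c)\to J^c(g)$ in $L^1(P^\pi)$, and $J^c(\pi)=J^c(g)$.*

**Proof:** By Theorem 5.1, $J^c(g)=m_\eta(c)$, and it can be assumed that $W_\eta(c)=0$. Call a sequence *null* if its Cesàro means tend to zero in $L^1(P^\pi)$.

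The proof that $C_x$ is negligible is valid for any policy. With $b_n=1/(n+1)$, Kronecker's lemma and bounded convergence show that $C_x$ is null. Take $q(n)\equiv\eta$ in (7.1) and (7.2). By (4.1), equations (7.1) and (7.3) now hold up to an error of at most $\Delta(n)$, and this error is null because $E^\pi\Delta(n)\to0$. The induction of Section 7 then shows that every $D_x$ is null.

For $N\ge L+1$, the sequence $c(X(n))1[X(n)\le N]=\sum_{x\le N}c(x)D_x(n)$ is therefore null, and

$$\limsup_nE^\pi|S_n(c)|\le\sup_nE^\pi\big[\,|c(X(n))|\,1[X(n)>N]\,\big].$$

The right side tends to zero as $N\to\infty$, since $\sup_nP^\pi[X(n)>N]\to0$ and $\{c(X(n))\}$ is uniformly integrable. □

**Optimal flow control.** Take $r(x)=x$ and assume $E\,\Xi<\infty$ and (3.2). As in [6], let $L$ and $\eta$ be determined by $J^r(f^0)<V\le J^r(f^1)$ and $J^r(g)=V$. By (2.3) and Theorem 5.1, $J^r(f^q)=m_q(r)$.

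Since $w_q=(1-q)w_0+qw_1$, this is a weighted mean of $m_0(r)$ and $m_1(r)$. The weight $qW_1(\mathbf 1)/W_q(\mathbf 1)$ of the larger value increases strictly with $q$, so (A2) holds. Theorem 3.2, applied to $c(x)=x$ and $c(x)=\mu1[x\ne0]$, shows that $\alpha$ and $g$ have the same average queue size and throughput. The second moment assumed in [6, Theorem 4.2] can thus be replaced by a first moment.

**Scope.** Both (6.1) and (7.3) rely on the bias acting in a single known state. The argument does not replace the general theory of [8], and it does not address the estimation of an unknown threshold raised in [6, Section 9].

## REFERENCES

[1] A. Carè, B. Cs. Csáji, B. Gerencsér, L. Gerencsér and M. Rásonyi, "Stochastic approximation in a Markovian framework revisited: Lipschitz continuity of the Poisson equation," arXiv:1906.09464 (2019, revised 2025).

[2] M. El-Taha and S. Stidham, Jr., *Sample-Path Analysis of Queueing Systems*, Kluwer, Boston, 1999.

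[3] S. R. Kulkarni and C. S. Horn, "An alternative proof for convergence of stochastic approximation algorithms," *IEEE Trans. Automat. Control*, vol. 41, pp. 419–424 (1996).

[4] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer-Verlag, 1978.

[5] X. Liu, Z. Xie and S. Zhang, "Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift," arXiv:2605.07104 (2026).

[6] D.-J. Ma and A. M. Makowski, "A simple problem of flow control II: Implementation of threshold policies via stochastic approximations," Technical Report 87-100, Systems Research Center, University of Maryland (1987).

[7] D.-J. Ma and A. M. Makowski, "Steering policies for Markov decision processes under a recurrence condition," Technical Report 88-41, Systems Research Center, University of Maryland (1988).

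[8] D.-J. Ma, A. M. Makowski and A. Shwartz, "Stochastic approximations for finite-state Markov chains," *Stochastic Process. Appl.*, vol. 35, pp. 27–45 (1990).

[9] P. Mandl, "Estimation and control in Markov chains," *Adv. Appl. Prob.*, vol. 6, pp. 40–60 (1974).

[10] M. Métivier and P. Priouret, "Applications of a Kushner and Clark lemma to general classes of stochastic algorithms," *IEEE Trans. Inform. Theory*, vol. 30, pp. 140–151 (1984).

[11] L. Ravner and R. I. Snitkovsky, "Stochastic approximation of symmetric Nash equilibria in queueing games," arXiv:2104.13949 (2021).

[12] R. W. Wolff, "Poisson arrivals see time averages," *Operations Research*, vol. 30, pp. 223–231 (1982).

[13] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.
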